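# A Short Proof of the Score Guarantee for Streaming Anomaly Detection by Randomized Matrix Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming anomaly detector can score each point by its distance from a subspace computed from a sketch of the past data. Huang and Kasiviswanathan's main theorem states that, under a condition on the sketch size, such scores are close with high probability to those given by an exact singular value decomposition. We give a short proof that uses one elementary perturbation lemma, with no sketching error analysis and no tail bound. The proof shows that the condition forces the sketch size to be at least the dimension, so the two scores are equal with probability one. A second short argument bounds the score error for small sketches, which that theorem does not reach.

## 1 Introduction

Subspace methods flag a datapoint as anomalous when it lies far from the leading $k$ singular directions of the normal data. In dimension $m$, tracking these directions exactly means storing an $m\times m$ matrix. Huang and Kasiviswanathan [8] replace it by an $m\times\ell$ sketch, maintained by a randomized form of *Frequent Directions* [9]. Their main result [8, Theorem 13] bounds the resulting change in the anomaly scores.

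The original argument passes through eight intermediate statements, a tail bound for randomized low-rank approximation [7], and a perturbation theorem for entire eigenvector matrices [1]. We argue instead from the hypothesis. It forces a certain error term $\varepsilon$ to be smaller than the least gap $L$ between eigenvalues of the data covariance. If $\ell<m$, adding up $\ell-k$ consecutive gaps gives $\varepsilon\ge L$. Hence $\ell\ge m$. In that case the algorithm only subtracts multiples of the identity, which leaves every eigenvector unchanged.

**Our Contributions.**

1. We prove the main theorem of [8], with error zero and probability one (Theorem 2). The whole proof consists of Lemma 1 and three short steps.
2. Since that theorem turns out to allow no compression, we also prove a score bound for every $\ell>k$, assuming a gap only at the $k$th eigenvalue (Theorem 4). Theorem 2 does not depend on it.

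The condition on $\ell$ in [8] contains random quantities, so it has two readings. If it is required for all random choices, we prove the theorem with no further assumption. If it is checked on a single run, we use the inequality $\Phi_a\ge1$, which [8] asserts when it defines the factor $\Phi_a$. That inequality is not automatic, and Appendix B shows that the single-run statement is false without it.

## 2 Related Work

Frequent Directions is due to Liberty [9], and its tail bounds to Ghashami and Phillips [5] and Ghashami *et al.* [4]. The shortest analysis we know is Liberty's telescoping proof [10], whose covariance notation we adopt. The trace argument in Theorem 4 comes from these papers. Ghashami, Liberty and Phillips [3] analyze a different randomized variant.

Sharan, Gopalan and Wieder [11] show that any sketch with small covariance error preserves subspace anomaly scores, given a gap at the $k$th eigenvalue. Theorem 4 applies this principle to the algorithm of [8]. Lemma 1 is a known form of the Davis–Kahan theorem [2]; see also Yu, Wang and Samworth [12].

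We know of no later proof of the theorem of [8] itself. One assembled from these works would need a sketching bound, a Gaussian tail bound, a perturbation bound, and control of the factors in the condition on $\ell$. Theorem 2 dispenses with the first two.

We use no lemma from [8]. Two steps there are in fact invalid. Its Claim 2 fails for a left singular vector of index $k+1$ with nonzero singular value. Its inequality (3) asserts $PGP\preceq G$ for a projector $P$ and a positive semidefinite $G$, which is false in general.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The eigenvalues of a positive semidefinite $A\in\mathbf R^{m\times m}$ are $\lambda_1(A)\ge\dots\ge\lambda_m(A)$, and $\lambda_i(A)=0$ for $i>m$. A *top-$k$ projector* of $A$ is the orthogonal projector onto the span of $k$ leading orthonormal eigenvectors. For symmetric $Z$, the matrix $Z_+$ is obtained by replacing the negative eigenvalues by zero.

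We use two textbook facts [6]. The first is Weyl's inequality, $|\lambda_i(A)-\lambda_i(B)|\le\|A-B\|$. The second is that orthogonal projectors of equal rank satisfy $\|\Pi-\Pi'\|=\|(I-\Pi)\Pi'\|$.

**Lemma 1.** *Let $A,B\succeq0$ have top-$k$ projectors $\Pi,\Pi'$, and let $g=\lambda_k(A)-\lambda_{k+1}(A)>0$. Then $\|\Pi-\Pi'\|\le 2\|A-B\|/g$.*

*Proof.* Let the columns of $W$ be the last $m-k$ orthonormal eigenvectors of $A$, and let those of $V$ be the $k$ eigenvectors defining $\Pi'$. Write $AW=W\Lambda$ and $BV=V\Lambda'$ with $\Lambda,\Lambda'$ diagonal. Put $X=W^\top V$ and $d=\|A-B\|$, so that $\|\Pi-\Pi'\|=\|X\|\le1$. Since $W^\top(B-A)V=X\Lambda'-\Lambda X$,
$$d\ \ge\ \bigl(\lambda_k(B)-\lambda_{k+1}(A)\bigr)\|X\|\ \ge\ (g-d)\|X\|\ \ge\ g\|X\|-d. \qquad\square$$

## 4 Streaming Anomaly Detection

Let $Y_1,\dots,Y_t$ be the batches of non-anomalous datapoints, stored as unit columns in $\mathbf R^m$. Fix a rank $k$ and a sketch size $\ell$ with $1\le k<\min(\ell,m)$. The *score* of a point is its distance from the $k$-dimensional subspace that the detector maintains.

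### 4.1 Global Algorithm

The global algorithm uses the top-$k$ projector $\Pi$ of $C=\sum_{j\le t}Y_jY_j^\top$. Its score is $\hat a(\mathbf y)=\|(I-\Pi)\mathbf y\|$. With $\lambda_i=\lambda_i(C)$, set
$$L=\min_{i\ne j}|\lambda_i-\lambda_j|\quad(1\le i,j\le m),\qquad \kappa^2=\frac{\lambda_1}{\lambda_k},\qquad T=\sum_{i>k}\lambda_i .$$
Thus $\lambda_1$ is the squared spectral norm of $[Y_1|\cdots|Y_t]$, and $T$ is the squared Frobenius error of its best rank-$k$ approximation.

### 4.2 Sketching Algorithm

Algorithm RandSketchUpdate of [8] stores a matrix $E_j\in\mathbf R^{m\times\ell}$. In terms of $S_j=E_jE_j^\top$, with $S_0=0$, it does the following.

> **Algorithm RandSketchUpdate** (timestep $j$, covariance form)
>
> 1. $G_j\leftarrow S_{j-1}+Y_jY_j^\top$.
> 2. Draw a fresh $m\times100\ell$ standard Gaussian matrix $\Omega_j$.
> 3. $P_j\leftarrow QQ^\top$, where $QR$ is a thin QR factorization of $G_j\Omega_j$.
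> 4. $H_j\leftarrow P_jG_jP_j$ and $\delta_j\leftarrow\lambda_\ell(H_j)$.
> 5. $S_j\leftarrow(H_j-\delta_jI)_+$.

Write $S=S_t$. The algorithm returns $k$ leading eigenvectors of $H_t$, and these define a top-$k$ projector $\breve\Pi$ of $S$. Its score is $\breve a(\mathbf y)=\|(I-\breve\Pi)\mathbf y\|$. Summing line 1 over $j$ gives
$$C-S=\sum_{j\le t}(G_j-S_j).\tag{1}$$
If $100\ell\ge m$, then almost surely $\Omega_j$ has rank $m$, so $P_jG_j=G_j$ and $H_j=G_j$.

### 4.3 Analysis of Algorithm RandSketchUpdate

The theorem of [8] is stated in terms of the quantities
$$\upsilon_j=38\lambda_{\ell+1}(G_j)+\frac{2}{\sqrt\ell}\Bigl(\sum_{i>\ell}\lambda_i(G_j)^2\Bigr)^{1/2},\qquad \Upsilon=\sum_{j\le t}\upsilon_j,$$
$$\Phi_a=\frac{\kappa^2\operatorname{tr}(C\Pi)-\operatorname{tr}(S\breve\Pi)}{\operatorname{tr}(C\Pi)-\operatorname{tr}(S\breve\Pi)},\qquad \Phi_b=\frac{\|\kappa^2C-S\|}{\|\kappa^2C\Pi-S\breve\Pi\|}.$$
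We abbreviate
$$\varepsilon=\Upsilon+\frac{T+k\Upsilon}{\ell-k}=\frac{T+\ell\Upsilon}{\ell-k},\qquad \rho=\frac{L}{L+4\kappa^2\lambda_1}.$$
The condition on $\ell$, numbered (7) in [8], is then exactly
$$\sqrt m\,k\,\Phi_a\Phi_b\,\frac{\varepsilon}{L}\ \le\ \rho.\tag{2}$$
It presupposes that the ratios $\Phi_a$ and $\Phi_b$ are defined.

**Theorem 2** (Theorem 13 of [8], strengthened). *Let $L>0$, and let $\ell$ satisfy (2) in either of the following senses:*

*(i) for every value of $\Omega_1,\dots,\Omega_t$;*

*(ii) for at least one value at which $\Phi_a\ge1$.*

*Then $\ell\ge m$, and with probability one $\hat a(\mathbf y)=\breve a(\mathbf y)$ for all $\mathbf y$. In particular, with probability at least $1-6te^{-99\ell}$, every unit vector $\mathbf y$ satisfies*
$$|\hat a(\mathbf y)-\breve a(\mathbf y)|\le\frac{\sqrt2\,L}{\sqrt{L+8\kappa^2\lambda_1}\;\sqrt[4]{L^2+16\kappa^4\lambda_1^2}}.\tag{3}$$

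*Proof.* **Step 1: (ii) forces $\ell\ge m$.** The matrix $A=\kappa^2C$ has top-$k$ projector $\Pi$, norm $\kappa^2\lambda_1$, and eigenvalue gaps at least $\kappa^2L$. By Lemma 1,
$$\|A\Pi-S\breve\Pi\|=\|(A-S)\breve\Pi+A(\Pi-\breve\Pi)\|\le\Bigl(1+\frac{2\lambda_1}{L}\Bigr)\|A-S\|.$$
Hence $\Phi_b\ge L/(L+2\lambda_1)>\rho$. Together with $\Phi_a\ge1$, condition (2) now gives $\varepsilon<L$. But $\ell<m$ would give
$$\varepsilon\ \ge\ \frac{T}{\ell-k}\ \ge\ \frac{\lambda_{k+1}-\lambda_{\ell+1}}{\ell-k}\ \ge\ L.$$

**Step 2: so does (i).** Suppose $\ell<m$. Choose each $\Omega_j$ in turn so that its first $\ell$ columns are $\ell$ leading orthonormal eigenvectors of $G_j$. The projector $P_j$ fixes those with nonzero eigenvalue, so $H_j$ shares these $\ell$ leading eigenpairs with $G_j$. Therefore $S_j\preceq G_j$, and (1) gives $S\preceq C$. It follows that $\operatorname{tr}(S\breve\Pi)\le\operatorname{tr}(C\Pi)$, and so $\Phi_a\ge1$. Thus (ii) holds, contradicting Step 1.

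**Step 3: for $\ell\ge m$ the scores agree.** Almost surely $H_j=G_j$ for all $j$. Then $\delta_j\le\lambda_m(G_j)$, so $S_j=G_j-\delta_jI$. By (1), $S=C-(\sum_j\delta_j)I$. The eigenvalues of $C$ are distinct, so $\breve\Pi=\Pi$. $\square$

### 4.4 A Guarantee for Small Sketches

The main theorem is now proved. To obtain a guarantee when $\ell<m$, we add the Gaussian tail bound that [8] also uses.

**Theorem 3** ([7, Corollary 10.9]). *Let $G\in\mathbf R^{m\times m}$ be positive semidefinite, and let $s\ge2$ and $p\ge4$ be integers with $s+p\le m$. Let $\Omega$ be an $m\times(s+p)$ standard Gaussian matrix, and let $P$ be the orthogonal projector onto the range of $G\Omega$. With probability at least $1-6e^{-p}$,*
$$\|(I-P)G\|\le\Bigl(1+17\sqrt{1+s/p}\Bigr)\lambda_{s+1}(G)+\frac{8\sqrt{s+p}}{p+1}\Bigl(\sum_{i>s}\lambda_i(G)^2\Bigr)^{1/2}.$$

Enlarging the range of $P$ cannot increase the left side, so the bound applies to $P_j$ even when $G_j\Omega_j$ is rank deficient.

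**Theorem 4.** *Let $g=\lambda_k-\lambda_{k+1}>0$. For every $\ell>k$, with probability at least $1-6te^{-99\ell}$, every unit vector $\mathbf y$ satisfies*
$$|\hat a(\mathbf y)-\breve a(\mathbf y)|\le 2\varepsilon/g.$$

*Proof.* We have $G_j-H_j=(I-P_j)G_j+P_jG_j(I-P_j)$, so $\|G_j-H_j\|\le2\|(I-P_j)G_j\|$. Apply Theorem 3, conditionally on $G_j$, with $s=\ell$ and $p=99\ell$. By a union bound, $\|G_j-H_j\|\le\upsilon_j$ for all $j$ with the stated probability. If $100\ell\ge m$, this holds almost surely.

The matrix $H_j-S_j$ is positive semidefinite, and its first $\ell$ eigenvalues equal $\delta_j$. Since $\operatorname{tr}H_j\le\operatorname{tr}G_j$,
$$\|G_j-S_j\|\le\upsilon_j+\delta_j\le\upsilon_j+\operatorname{tr}(G_j-S_j)/\ell.$$
Summing with (1) gives $\ell\|C-S\|\le\ell\Upsilon+\operatorname{tr}(C-S)$. Since $S\succeq0$, we also have
$$\operatorname{tr}(C-S)\le\operatorname{tr}\bigl((I-\Pi)C\bigr)+\operatorname{tr}\bigl(\Pi(C-S)\bigr)\le T+k\|C-S\|.\tag{4}$$
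Hence $\|C-S\|\le\varepsilon$. By the triangle inequality and Lemma 1,
$$|\hat a(\mathbf y)-\breve a(\mathbf y)|\le\|\Pi-\breve\Pi\|\le2\varepsilon/g.\qquad\square$$

**Remark.** For $\ell>38k$, the random term $\Upsilon$ can be removed, giving a covariance bound of the form found in [3]. Put $\tau_j=\sum_{i>\ell}\lambda_i(G_j)$. Then $\lambda_{2\ell+1}(G_j)\le\tau_j/\ell$ and $\sum_{i>2\ell}\lambda_i(G_j)^2\le\tau_j^2/\ell$. Theorem 3 with $s=2\ell$ and $p=98\ell$ gives $\|G_j-H_j\|\le38\tau_j/\ell$ for all $j$, with probability at least $1-6te^{-98\ell}$.

Since $\lambda_i(H_j)\le\lambda_i(G_j)$, we have $\operatorname{tr}(G_j-S_j)\ge\tau_j+\ell\delta_j$. Thus $\|G_j-S_j\|\le38\operatorname{tr}(G_j-S_j)/\ell$. Now (1), (4) and Lemma 1 give
$$|\hat a(\mathbf y)-\breve a(\mathbf y)|\le\frac{76\,T}{(\ell-38k)\,g}.$$

## 5 Conclusion

The score guarantee of [8] follows from one perturbation lemma and a sum of eigenvalue gaps, because its hypothesis admits only sketches that preserve the eigenvectors exactly. The algorithm is nevertheless accurate with small sketches. The size needed for a given accuracy depends only on $k$ and the ratio $T/g$.

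## A Deterministic Matrix Sketching

Algorithm SketchUpdate of [8] is the case $P_j=I$. The proof of Theorem 4 then applies with every $\upsilon_j$ replaced by zero, and bounds the score error by $2T/((\ell-k)g)$.

Suppose $L>0$. Since $\ell-k\ge\ell/(2k)$ and $L\le g\le\lambda_1$, this bound is at most $\rho$ whenever
$$\ell\ge 20\,k\kappa^2\lambda_1T/L^2.$$
Moreover, $\rho$ is at most the right side of (3), because $L+8\kappa^2\lambda_1\le2(L+4\kappa^2\lambda_1)$ and $L^2+16\kappa^4\lambda_1^2\le(L+4\kappa^2\lambda_1)^2$. This proves [8, Theorem 21] without the factor $\sqrt m\,\Gamma_a\Gamma_b$ in its requirement on $\ell$.

## B The Sign of $\Phi_a$

The proofs above do not use this appendix. It shows that "$\Phi_a\ge1$" cannot be deleted from the single-run reading of the theorem.

**Proposition 5.** *For $t=2$, $k=2$ and $\ell=5$, there are a stream with $L>0$ and a unit vector $\mathbf y$ such that, with probability greater than $1/3$, condition (2) holds and (3) fails.*

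*Proof.* We prescribe the batch covariances first and realize them by unit columns at the end. We repeatedly use Fatou's lemma in this form: if, with probability greater than $1/3$, all but finitely many events in a sequence occur, then every sufficiently late event has probability greater than $1/3$.

*First batch.* Let $n\ge500$, $m=n+3$, $\eta=n^{-1/2}$ and $G_1=\operatorname{diag}(n,1,0,\eta,\dots,\eta)$. Almost surely,
$$P:=P_1=G_1\Omega_1(\Omega_1^\top G_1^2\Omega_1)^{-1}\Omega_1^\top G_1$$
has rank $500$, and $P\mathbf e_3=0$. With $D=\operatorname{diag}(n-\eta,1-\eta,0,\dots,0)$, we get $H_1=\eta P+PDP$. Hence $\delta_1=\eta$, and $S_1=PDP$ has rank at most two.

Take the rows $\omega_i^\top$ of $\Omega_1$ from one infinite Gaussian sequence, and put $K=\omega_2\omega_2^\top+\frac1n\sum_{i=4}^m\omega_i\omega_i^\top$. The Sherman–Morrison formula gives
$$\mathbf e_1^\top P\mathbf e_1=\frac{n^2\omega_1^\top K^{-1}\omega_1}{1+n^2\omega_1^\top K^{-1}\omega_1},\qquad \mathbf e_2^\top P\mathbf e_1=\frac{n\,\omega_2^\top K^{-1}\omega_1}{1+n^2\omega_1^\top K^{-1}\omega_1}.$$
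As $n\to\infty$, almost surely $K\to I+\omega_2\omega_2^\top$. The first entry is therefore $1-O(n^{-2})$, and the second is $(\zeta+o(1))/n$, where $\zeta$ has the sign of $\omega_1^\top\omega_2$.

Since $\Pr[\zeta>0]=1/2$, we may fix $\beta>0$ with $\Pr[\zeta>\beta]>1/3$. For $\mathbf v=\mathbf e_1+\beta\mathbf e_2$,
$$\mathbf v^\top S_1\mathbf v\ge(n-\eta)(\mathbf e_1^\top P\mathbf v)^2=n+2\beta\zeta+o(1),\qquad \mathbf v^\top G_1\mathbf v=n+\beta^2.$$
Put $\mathbf w=\mathbf v/\|\mathbf v\|$. Fix $n$ so that the event $\mathcal E=\{\mathbf w^\top S_1\mathbf w>\mathbf w^\top G_1\mathbf w\}$ has probability greater than $1/3$.

*Second batch.* Let $Y_2Y_2^\top=N(\mathbf w\mathbf w^\top+2\mathbf e_3\mathbf e_3^\top)$ for an integer $N>n$. Then $G_2$ has rank at most four, so $S=G_2$ almost surely. Both $C$ and $S$ have leading eigenpair $(2N,\mathbf e_3)$, second eigenvalue in $[N,N+n]$, and third eigenvalue at most $n$.

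As $N\to\infty$, their second eigenvalues are $N+\mathbf w^\top G_1\mathbf w+o(1)$ and $N+\mathbf w^\top S_1\mathbf w+o(1)$, respectively, and $\kappa^2\to2$. On $\mathcal E$, the numerator of $\Phi_a$ therefore tends to $+\infty$, while its denominator has a negative limit. Fix $N$ so that, with probability greater than $1/3$, $\mathcal E$ occurs, the numerator is positive, and the denominator is negative.

Let $\mathbf y\in\operatorname{span}(\mathbf e_1,\mathbf e_2)$ be the second unit eigenvector of $C$, so $\hat a(\mathbf y)=0$. If $\breve a(\mathbf y)=0$, then $\mathbf y$ is also the second eigenvector of $S$. In that case $S_1\mathbf y$ lies in $\operatorname{span}(\mathbf e_1,\mathbf e_2)\cap\operatorname{range}P$. This intersection is almost surely zero, because the last $n$ rows of $\Omega_1$ have rank $500$. So $S_1\mathbf y=0$, which forces $\mathbf y=\pm\mathbf w$ and contradicts $\mathcal E$. Thus $\breve a(\mathbf y)>0$ almost surely on $\mathcal E$.

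*Making $L$ positive.* Replace the $n$ entries $\eta$ of $G_1$ by distinct rationals tending to $\eta$. Then $L>0$ and $L\to0$, so the right side of (3) tends to zero, while $\hat a(\mathbf y)$ remains zero.

The matrix $S_1$ varies continuously, since $G_1\Omega_1$ has full column rank. The matrix $G_2$ has rank at most six, so $H_2=G_2$ almost surely. Hence $S$, $\Phi_a$ and $\breve a(\mathbf y)$ converge to their unperturbed values on the event above. For a small enough perturbation, with probability greater than $1/3$, the bound (3) fails and $\Phi_a<0$.

On this event $\Phi_b$ is defined, because the matrix in its denominator has nonzero trace, namely the numerator of $\Phi_a$. So (2) holds, its left side being nonpositive.

Finally, multiply both batch covariances by a common denominator of the entries of $G_1$. This affects neither (2) nor (3). Each batch can now be formed from repeated copies of the unit vectors $\mathbf e_i$ and $\mathbf w$. $\square$
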